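# The Path-Metric Lipschitz Bound for ReLU Networks with Arbitrary Signs

Claude

*Autonomous unpublished manuscript*

## Abstract

Gonon, Brisebarre, Riccietti and Gribonval proved that the $\ell^1$-path-metric bounds the distance between the functions of two ReLU networks, provided that no parameter changes sign. We remove this hypothesis. For every ReLU-DAG architecture and **every pair of parameters**, their inequality holds after adding an explicit, rescaling-invariant correction, and both coefficients of the new bound are optimal. The correction vanishes whenever a weighted majority of the paths through each nonlinearity agree in sign, which can happen even when half of the weights change sign. Without max-pooling, it can always be cancelled by flipping neurons, an operation that preserves the path-lifting. For these networks the original inequality thus holds **for all pairs up to flips, with the same constant one**, at every depth and width. With max-pooling, we prove this last statement with constant one for nonnegative inputs and constant two for all inputs.

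## 1. Introduction

Guarantees for pruning, quantization and generalization often require controlling how far the realization $R_\theta$ of a network moves when its parameters $\theta$ are modified. Let $\Phi(\theta)$ be the path-lifting, the vector of products of the weights along paths, and write

$$
d(\theta,\theta'):=\|\Phi(\theta)-\Phi(\theta')\|_1,\qquad C_x:=\max(\|x\|_\infty,1).
$$

The main theorem of Gonon et al. (2025, Theorem 4.1) states that

$$
\|R_\theta(x)-R_{\theta'}(x)\|_1\le C_x\,d(\theta,\theta') \tag{1}
$$

if $\theta_i\theta'_i\ge0$ for every coordinate $i$. Some hypothesis is needed: as these authors observe, $\mathrm{ReLU}(x)$ and $-\mathrm{ReLU}(-x)$ have the same path-lifting. Two questions remain.

- **Which sign changes are harmful?** The hypothesis fails as soon as one weight crosses zero, however little that weight matters.
- **What does the path-metric alone control?** When it is zero, non-degenerate layered networks differ only by rescalings and by flips of neurons, as in the example above. A stable version of this fact could a priori lose a factor at each layer.

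**Main contribution.** To each nonlinear *gate* $c$ we attach an *alignment* $V_c(\theta,\theta')$. It is a vote among the paths through $c$ on whether the two networks reach $c$ with the same sign. We prove (Theorem 4.1) that for all $\theta,\theta',x$,

$$
\|R_\theta(x)-R_{\theta'}(x)\|_1\le C_x\Big(d(\theta,\theta')+\sum_c (V_c)_-\Big), \tag{2}
$$

where $t_\pm:=\max(\pm t,0)$. The same-sign case is the case of unanimous votes, and (2) shows that a simple majority is enough for (1).

Flipping a ReLU neuron reverses its own vote and no other. For networks without max-pooling this yields an explicit set of flips $\sigma$, independent of $x$, such that

$$
\Phi(\sigma\diamond\theta')=\Phi(\theta'),\qquad
\|R_\theta(x)-R_{\sigma\diamond\theta'}(x)\|_1\le C_x\,d(\theta,\theta'). \tag{3}
$$

In these networks, flipped neurons are therefore the only obstruction to (1).

**Plan.** Section 2 discusses earlier results and Section 3 defines alignments. Section 4 states (2) and examines its sharpness and computation. Section 5 derives (3) and its counterpart for max-pooling. The appendices contain the remaining proofs, which do not use (1).

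## 2. Related Work

### 2.1 Lipschitz bounds in parameter space

For layered networks, bounds based on norms of $\theta-\theta'$ allow arbitrary signs but depend on the rescaling of the parameters (Neyshabur et al., 2018; Gonon et al., 2023). Inequality (1) is invariant and is the closest result to ours. Gonon et al. (2025, Appendix G) treat sign changes by passing through parameters whose offending coordinates are zero. We compare with that device in Section 4.3. Later work on the path-lifting concerns, for instance, training (Lebeurrier et al., 2026) and the Jacobian of $\Phi$ (Verbockhaven, 2026). We know of no result that weakens the hypothesis of (1).

### 2.2 What the path-lifting determines

For non-degenerate layered networks, $\Phi(\theta)$ and the signs of $\theta$ determine $\theta$ up to positive rescaling (Stock & Gribonval, 2023, Theorem 1). Without the signs, $\Phi(\theta)$ determines $\theta$ up to rescaling by nonzero factors (Bona-Pellissier et al., 2022, Propositions 4 and 5). The invariance of $\Phi$ under flips is thus known, as is the case $d=0$ of (3) for those networks.

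For the related Segre lifting of deep linear networks, Malgouyres & Landsberg (2019) prove local stability of the parameters, with constants depending on the size of the model. Inequality (3) concerns the functions of nonlinear networks, is global, and has constant one.

## 3. ReLU DAGs, Flips, and Alignments

### 3.1 Networks and path-lifting

We use the model of Gonon et al. (2024; 2025). A network is a finite directed acyclic graph. Its parameters are a weight $\theta^{u\to v}$ for each edge and a bias $b_v$ for each non-input neuron. Input neurons have values $v(\theta,x)=x_v$. Every other neuron is of one of two forms:

$$
v(\theta,x)=\rho_v\Big(b_v+\sum_{u\to v}\theta^{u\to v}u(\theta,x)\Big),\qquad \rho_v\in\{\mathrm{id},\mathrm{ReLU}\},
$$

$$
v(\theta,x)=b_v+\pi_k\big((\theta^{u\to v}u(\theta,x))_{u\to v}\big),
$$

where $\pi_k$ returns the $k$-th largest coordinate. Neurons of the second form are called max-pooling neurons. Output neurons are identity neurons, and their values form $R_\theta(x)$. Skip connections, convolutions, average pooling and frozen batch normalization need only the first form.

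Let $\mathcal P^{\to v}$ be the set of paths ending at $v$, including the path reduced to $v$. Let $\mathcal P$ be the set of paths ending at an output. For any path $q$, $\Phi_q(\theta)$ is the product of its weights, multiplied by the bias of its first neuron unless that neuron is an input. Then $\Phi(\theta)=(\Phi_p(\theta))_{p\in\mathcal P}$. We abbreviate $\Phi_q=\Phi_q(\theta)$ and $\Phi'_q=\Phi_q(\theta')$.

### 3.2 Rescalings and flips

Take nonzero numbers $\sigma_v$, equal to one on inputs and outputs. The parameters $\sigma\diamond\theta$ have weights $\sigma_v\theta^{u\to v}/\sigma_u$ and biases $\sigma_vb_v$. Products along paths telescope, so

$$
\Phi_q(\sigma\diamond\theta)=\sigma_v\Phi_q(\theta)\qquad(q\in\mathcal P^{\to v}). \tag{4}
$$

In particular $\Phi(\sigma\diamond\theta)=\Phi(\theta)$. Positive factors are *rescalings* and preserve $R_\theta$. Factors in $\{\pm1\}$ are *flips*. In general they change $R_\theta$, and they need not respect weight sharing.

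### 3.3 Overlaps and alignments

A **gate** is a ReLU neuron or an edge entering a max-pooling neuron. The paths *arriving at* a gate are those that end at this neuron, or with this edge. If a path $p$ contains a gate $c$, we write $p|c$ for its initial segment arriving at $c$.

Give each parameter the sign $+1$ if it is nonnegative and $-1$ otherwise. Let $s_q,s'_q$ be the products of the signs of the factors of $\Phi_q,\Phi'_q$, and set $\varepsilon_q:=s_qs'_q$.

**Definition 3.1.** The *overlap* of a path and the *alignment* of a gate are

$$
o_q:=\min(|\Phi_q|,|\Phi'_q|)\,\mathbf 1_{\varepsilon_q=1},
\qquad
V_c:=\sum_{p\in\mathcal P:\ c\in p}o_p\,\varepsilon_{p|c}.
$$

Both are invariant under separate rescalings of $\theta$ and $\theta'$ (for $o_q$, when $q\in\mathcal P$). As in the usual formula for total variation distance,

$$
|\Phi_q-\Phi'_q|=|\Phi_q|+|\Phi'_q|-2o_q. \tag{5}
$$

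## 4. A Lipschitz Bound for Arbitrary Signs

**Theorem 4.1.** *For every network as in Section 3.1, all parameters $\theta,\theta'$ and every input $x$,*

$$
\|R_\theta(x)-R_{\theta'}(x)\|_1\le \max(\|x\|_\infty,1)\Big(\|\Phi(\theta)-\Phi(\theta')\|_1+\sum_{\text{gates }c}(V_c)_-\Big).
$$

*In particular, (1) holds whenever all alignments are nonnegative. Neither of the two terms can be multiplied by a constant smaller than one, whatever constant is put on the other.*

The proof is sketched in Section 4.4. Appendix A proves a slightly stronger statement.

### 4.1 Why the constants and the threshold are sharp

Consider one ReLU neuron with one incoming and one outgoing edge, zero biases, $\theta=(1,1)$ and $x=1$. For $\theta'=(0,0)$ we have $d=1$ and $V=0$. For $\theta'=(-1,-1)$, the counterexample of Gonon et al., we have $d=0$ and $V=-1$. The error is one in both cases, which proves the last claim of the theorem.

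The threshold zero is also exact. Give the neuron two inputs and two outputs. Let its incoming and outgoing weight vectors both be $(\alpha,\beta)$ in $\theta$ and $(\alpha,-\beta)$ in $\theta'$, with $\alpha,\beta>0$ and $\alpha+\beta=1$. Then $d=4\alpha\beta$ and $V=\alpha^2-\beta^2$. At $x=(1,1)$ the error is $4\alpha\beta$ if $\alpha\ge\beta$, and $1>4\alpha\beta$ otherwise. In this family, (1) holds exactly when $V\ge0$.

### 4.2 Computing the bound

Let $F_c(\theta)$ be the sum of $\Phi_q(\theta)$ over the paths arriving at $c$. Let $B_c(\theta)$ be the sum, over all continuations from $c$ to an output, of the products of the remaining weights. One forward and one backward pass give all these numbers, once ReLUs are replaced by identities and max-pooling by sums.

**Lemma 4.2.** *Suppose $|\theta'|\le|\theta|$ coordinatewise, with arbitrary signs, and let $\eta=\operatorname{sgn}(\theta)\odot\theta'$. Then*

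$$
d(\theta,\theta')=\|\Phi(\theta)\|_1-\sum_{p\in\mathcal P}\Phi_p(\eta),\qquad
V_c=\frac{F_c(\eta)B_c(|\theta'|)+F_c(|\theta'|)B_c(\eta)}2 .
$$

*Proof.* Here $2o_p=|\Phi'_p|(1+\varepsilon_p)$ and $\Phi_p(\eta)=\varepsilon_p|\Phi'_p|$, so (5) gives the first formula. Next, $2o_p\varepsilon_{p|c}=|\Phi'_p|(\varepsilon_{p|c}+\varepsilon_p\varepsilon_{p|c})$. The first sign depends only on the segment arriving at $c$, and the second only on its continuation. Both sums over $p$ therefore factor. ∎

### 4.3 Comparison with the same-sign bound

If $\theta_i\theta'_i\ge0$ for all $i$, then $\varepsilon_{p|c}=1$ whenever $o_p>0$. Theorem 4.1 thus contains the inequality of Gonon et al. (2025) for all their architectures.

For general signs, one can set the sign-changing coordinates to zero in both networks and apply (1) three times. This gives the bound

$$
C_x\Big(d(\theta,\theta')+2\sum_{p\text{ contains a sign change}}o_p\Big). \tag{6}
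$$

The correction in (2) can exceed this one when many misaligned gates lie on one path. The stronger Theorem A.1 is never worse than either.

For example, take $L$ layers with $W\times W$ matrices, all weights $1/W$, and no biases. Obtain $\theta'$ by negating a fraction $\kappa\le1/2$ of every row and every column. By Lemma 4.2, all alignments are nonnegative and $d=W(1-(1-2\kappa)^L)$. So (1) holds, and it is an equality at $x=(1,\dots,1)$ at every depth. At that input, (6) gives $2W(1-(1-\kappa)^L)$.

### 4.4 Proof sketch of Theorem 4.1

We fix $x$ and traverse the graph. If the two signals entering a gate have the same sign, the gate can be treated as multiplying both by a common factor in $[0,1]$, at no cost.

Otherwise the gate may erase one signal and keep the other. We pay for this by adding $\lambda_c\varepsilon_{p|c}$ to the coefficient $2$ of each overlap in (5), for a multiplier $\lambda_c\in[0,1]$. In total, this changes the path-metric by $-\lambda_cV_c$.

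The difficulty is that multipliers accumulate along paths. We control them through a quadratic energy, and choose each $\lambda_c$ so that this energy does not increase. This is why the depth never appears.

## 5. Aligning Two Networks by Flips

**Theorem 5.1.** *Let $\theta,\theta'$ be arbitrary parameters.*

1. *Suppose there is no max-pooling neuron. Set $\sigma_v=-1$ at the ReLU neurons with $V_v<0$, and $\sigma_v=1$ elsewhere. Then (3) holds for every $x$.*
2. *For any architecture, there are flips $\sigma$ such that (3) holds for every $x\ge0$. There are also flips such that it holds for every $x$ with $2C_x$ in place of $C_x$.*

The constant one is optimal, as the example $\theta=(1,1)$, $\theta'=(0,0)$ shows.

*Proof of part 1.* By (4), replacing $\theta'$ with $\sigma\diamond\theta'$ preserves $d$ and every $o_p$, $p\in\mathcal P$. When $o_p>0$, it multiplies $\varepsilon_{p|v}$ by $\sigma_v$. The new alignments are $\sigma_vV_v=|V_v|$, and Theorem 4.1 applies. ∎

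A max-pooling neuron has several gates but only one flip, so part 2 needs a different argument. It is given in Appendix B.

A lifted vector $\phi$ represents a set of functions $\mathcal F(\phi):=\{R_\theta:\Phi(\theta)=\phi\}$. Equip functions with the norm $\sup_x\|f(x)\|_1/C_x$.

**Corollary 5.2.** *On the whole image of $\Phi$, the map $\phi\mapsto\mathcal F(\phi)$ is Lipschitz from $\ell^1$ to the Hausdorff distance, with constant one without max-pooling and constant two in general.*

*Proof.* Fix $\theta'$ with lifting $\phi'$. For each $\theta$ with lifting $\phi$, Theorem 5.1 gives an element $R_{\sigma\diamond\theta'}$ of $\mathcal F(\phi')$ within the required distance of $R_\theta$. Then exchange $\phi$ and $\phi'$. ∎

## 6. Conclusion

The path-metric bound extends to all pairs of parameters with a sharp correction, which vanishes under one majority condition per gate. Without max-pooling, flips always enforce these conditions, so the path-lifting determines the realization up to flips with Lipschitz constant one. We do not know whether the factor two in Theorem 5.1 is needed for max-pooling networks with inputs of both signs.

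# Appendices

## A. Proof of Theorem 4.1

**Theorem A.1.** *For all $\theta,\theta',x$, there are multipliers $\lambda_c\in[0,1]$ such that, with*

$$
X_q:=\sum_{\text{gates }c\in q}\lambda_c\,\varepsilon_{q|c}, \tag{7}
$$

*we have*

$$
\|R_\theta(x)-R_{\theta'}(x)\|_1\le C_x\Big(d(\theta,\theta')+\sum_{p\in\mathcal P}o_p\min(2,-X_p)\Big).
$$

This implies Theorem 4.1, because

$$
-\sum_{p\in\mathcal P}o_pX_p=-\sum_c\lambda_cV_c\le\sum_c(V_c)_-.
$$

It also implies (6), because $X_p\ge0$ on every path with positive overlap and no sign change.

### A.1 Replacing nonlinearities by factors

**Lemma A.2.** *Let $\pi:\mathbb R^n\to\mathbb R$ be ReLU ($n=1$) or $\pi_k$. For all $z,z'\in\mathbb R^n$ there are $a,a'\in[0,1]^n$ such that*

$$
\pi(z)=\sum_la_lz_l,\qquad \pi(z')=\sum_la'_lz'_l,\qquad a_l=a'_l\ \text{ whenever }z_lz'_l\ge0 .
$$

*Proof.* The function $\pi$ is positively homogeneous and satisfies

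$$
\pi(y)-\pi(y')\le\sum_l(y_l-y'_l)_+ . \tag{8}
$$

Let $S_l$ be the set of allowed pairs $(a_lz_l,a'_lz'_l)$. It is a segment if $z_lz'_l\ge0$ and a rectangle otherwise. Let $h_l$ be its support function. Since $\sum_lS_l$ is compact and convex, it suffices to show that

$$
\alpha\pi(z)+\beta\pi(z')\le\sum_lh_l(\alpha,\beta)\qquad\text{for all }\alpha,\beta\in\mathbb R.
$$

If $\alpha\beta<0$, homogeneity and (8) bound the left side by $\sum_l(\alpha z_l+\beta z'_l)_+$. This is enough, as $S_l$ contains $0$ and $(z_l,z'_l)$.

If $\alpha\beta\ge0$, then $h_l(\alpha,\beta)=(\alpha z_l)_++(\beta z'_l)_+$ for both types of $S_l$. Using (8) with one argument equal to zero gives $\alpha\pi(z)\le\sum_l(\alpha z_l)_+$, and likewise for $\beta\pi(z')$. ∎

### A.2 An invariant for pairs of signals

Let $Q$ be a finite set of paths. Put $P_q=|\Phi_q|$, $P'_q=|\Phi'_q|$, $M=\sum P_q$ and $M'=\sum P'_q$. Sums are over $Q$, and operations on vectors are coordinatewise.

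**Definition A.3.** A triple $(z,z',X)\in\mathbb R\times\mathbb R\times\mathbb R^Q$ is *certified on $Q$* if there are $t,\mu,w,w'\in\mathbb R^Q$ satisfying the following conditions.

**(I)** $|t|\le\mu$, $\ w,w'\ge0$, and $\mu+w+w'\ge1+X/2$.

**(II)** $\sum P_q(\mu_q+w_q)^2\le M$ and $\sum P'_q(\mu_q+w'_q)^2\le M'$.

**(III)** For both $\tau\in\{\pm1\}$,

$$
\Big|z-\sum t_q\Phi_q\Big|+\sum P_q\mu_q+2\sum_{\varepsilon_q=\tau}P_qw_q\le M,
$$

$$
\Big|z'-\sum t_q\Phi'_q\Big|+\sum P'_q\mu_q+2\sum_{\varepsilon_q=\tau}P'_qw'_q\le M'.
$$

Informally, $\mu_q$ is the part of path $q$ that the two networks still treat identically, and (II) is the energy bound. The definition is symmetric in the two networks.

**Lemma A.4.** *If $(z,z',X)$ is certified on $Q$, then*

$$
|z-z'|\le\sum|\Phi_q-\Phi'_q|+\sum o_q\min(2,-X_q).
$$

*Proof.* Use the triangle inequality, then (III) with $\tau=1$ and (5):

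$$
\begin{aligned}
|z-z'|&\le\Big|z-\sum t_q\Phi_q\Big|+\Big|z'-\sum t_q\Phi'_q\Big|+\sum\mu_q|\Phi_q-\Phi'_q|\\
&\le M+M'-2\sum_{\varepsilon_q=1}(P_qw_q+P'_qw'_q)-2\sum o_q\mu_q\\
&\le M+M'-2\sum o_q(\mu_q+w_q+w'_q).
\end{aligned}
$$

By (I), $2(\mu_q+w_q+w'_q)\ge\max(0,2+X_q)=2-\min(2,-X_q)$. Conclude with (5). ∎

**Lemma A.5 (linear operations).**

1. *On a single path $q$, the triple $(a\Phi_q,a\Phi'_q,0)$ is certified for $|a|\le1$.*
2. *The certified triples on $Q$ form a convex set, stable under $(z,z',X)\mapsto(az,az',X)$ for $|a|\le1$.*
3. *Suppose all paths of $Q$ end at $u$, and extend them by an edge $u\to v$. If $(z,z',X)$ is certified on $Q$, then $(\theta^{u\to v}z,\theta'^{\,u\to v}z',X)$ is certified on the extended paths.*
4. *Given certified triples on disjoint sets, adding their values $(z,z')$ and concatenating their vectors $X$ gives a certified triple on the union.*

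*Proof.* For 1, take $t=a$, $\mu=1$ and $w=w'=0$. For 2, the constraints are jointly convex in $(z,z',X,t,\mu,w,w')$, and we may replace $t$ by $at$. For 3, keep the same certificate. Each inequality in (II) and (III) is multiplied by the absolute value of a weight, and the two values of $\tau$ are possibly exchanged. For 4, concatenate the certificates and add the inequalities. ∎

### A.3 Signals of opposite signs

**Lemma A.6.** *Let $(z,z',X)$ be certified on $Q$, with $zz'<0$. For all $a,a'\in[0,1]$, there is $\lambda\in[0,1]$ such that $(az,a'z',X+\lambda\varepsilon)$ is certified on $Q$.*

*Proof.* By convexity it suffices to treat the four corners of $[0,1]^2$. For $(0,0)$ and $(1,1)$, take $\lambda=0$. By symmetry, only $(a,a')=(1,0)$ remains. Negating both signals if necessary, assume $z>0>z'$. Fix a certificate and set

$$
\zeta:=\Big|z-\sum t_q\Phi_q\Big|+\sum P_q\mu_q\ \ge z,\qquad \gamma:=\sum P'_q\mu_q\varepsilon_q .
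$$

**Case 1: $\gamma\ge0$.** Let $\tilde t_q=\mu_qs_q$. Then $\sum\tilde t_q\Phi_q=\sum P_q\mu_q$ and $\sum\tilde t_q\Phi'_q=\gamma$. Hence $(\tilde t,\mu,w,w')$ certifies $(\zeta,\gamma,X)$.

The segment from $(z,z')$ to $(\zeta,\gamma)$ contains a point $(\tilde z,0)$ with $\tilde z\ge z$. By Lemma A.5(2), $(z,0,X)$ is certified, and we take $\lambda=0$.

**Case 2: $\gamma<0$.** For $r\ge0$ define

$$
y(r):=(\mu+w'+r\varepsilon)_+,\qquad
h_\pm(r):=\sum_{\varepsilon_q=\pm1}P'_qy_q(r),\qquad
E(r):=\sum P'_qy_q(r)^2 .
$$

The functions $h_\pm$ are continuous, and $E$ is differentiable with derivative $2(h_+-h_-)$. By (II), $E(0)\le M'$. By (III),

$$
2h_+(0)=\gamma+\sum P'_q\mu_q+2\sum_{\varepsilon_q=1}P'_qw'_q\le M'.
$$

The elementary inequality $2(\xi-\frac12)_+\le\xi^2$ gives $2h_-(\frac12)\le E(0)\le M'$. So there is a smallest $\delta\in[0,\frac12]$ with $2h_-(\delta)\le M'$. We claim that

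$$
E(\delta)\le M'\qquad\text{and}\qquad2h_+(\delta)\le M'. \tag{9}
$$

This is already proved if $\delta=0$. Otherwise $h_+(0)<h_-(0)$. Let $\delta_0$ be the largest number in $[0,\delta]$ such that $h_+\le h_-$ on $[0,\delta_0]$. The energy is nonincreasing on this interval, so $E(\delta_0)\le M'$. By Cauchy–Schwarz,

$$
h_+(\delta_0)+h_-(\delta_0)\le\sqrt{M'E(\delta_0)}\le M'.
$$

If $\delta_0<\delta$, continuity forces $h_+(\delta_0)=h_-(\delta_0)$. Then $2h_-(\delta_0)\le M'$, contradicting the minimality of $\delta$. Thus $\delta_0=\delta$, and (9) follows.

We now check that $(0,0,w,y(\delta))$ certifies $(z,0,X+2\delta\varepsilon)$.

- Condition (I) holds because $w+y(\delta)\ge\mu+w+w'+\delta\varepsilon\ge1+(X+2\delta\varepsilon)/2$.
- For the first network, (II) holds because $0\le w\le\mu+w$, and (III) holds because $|z|\le\zeta$.
- For the second network, (II) and (III) are (9) together with $2h_-(\delta)\le M'$.

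So $\lambda=2\delta\in[0,1]$ works. ∎

### A.4 Induction over the graph

*Proof of Theorem A.1.* Fix $x$ and divide all signals by $C_x$. This commutes with the activations, by homogeneity. We choose the multipliers in topological order so that, for each neuron $v$,

$$
\big(v(\theta,x)/C_x,\ v(\theta',x)/C_x,\ X\big)\quad\text{is certified on }\mathcal P^{\to v},
$$

with $X$ given by (7).

**Inputs and biases.** For an input, use Lemma A.5(1) with $a=x_v/C_x$. For any other neuron, the same statement with $a=1/C_x$ certifies $(b_v/C_x,b'_v/C_x,0)$ on the path reduced to $v$.

**Identity neurons.** The set $\mathcal P^{\to v}$ is the disjoint union of the path reduced to $v$ and the extensions of the sets $\mathcal P^{\to u}$ for $u\to v$. Apply Lemma A.5(3) and (4).

**ReLU neurons.** The previous step certifies the two pre-activations $(z,z')$, with $X$ not yet including the gate $v$. By Lemma A.2, the outputs are $(az,a'z')$. If $zz'\ge0$, then $a=a'$, and we use Lemma A.5(2) with $\lambda_v=0$. Otherwise Lemma A.6 provides $\lambda_v$. Since $q|v=q$ on $\mathcal P^{\to v}$, the added term $\lambda_v\varepsilon_q$ is the one required by (7).

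**Max-pooling neurons.** Lemma A.5(3) certifies the pair $(z_l,z'_l)$ on each incoming edge. Take factors $a_l,a'_l$ from Lemma A.2. Apply Lemma A.5(2) or Lemma A.6 to each edge as above, which defines its multiplier. Then add the edges and the bias using Lemma A.5(4).

Finally, apply Lemma A.4 at each output neuron, sum over the outputs, and multiply by $C_x$. ∎

## B. Proof of Theorem 5.1 with max-pooling

### B.1 A planar lemma

For a compact set $K\subset\mathbb R^2$, let $h_K(m)=\max_{f\in K}\langle m,f\rangle$. Its width in direction $m$ is $\omega_K(m)=h_K(m)+h_K(-m)$.

**Lemma B.1.** *Let $K_1,\dots,K_n\subset\mathbb R^2$ be compact sets containing $0$. For $\sigma=\pm1$, let*

$$
O^\sigma:=\big\{(\pi_k(z),\ \sigma\pi_k(\sigma z')):\ (z_l,z'_l)\in K_l\text{ for all }l\big\}.
$$

*For at least one $\sigma$, we have $\omega_{O^\sigma}(m)\le\sum_l\omega_{K_l}(m)$ for all $m\in\mathbb R^2$.*

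*Proof.* All $h_{K_l}$ are nonnegative. Put $h=\sum_lh_{K_l}$ and $H=\max_lh_{K_l}$.

**Step 1: reductions.** We have $\pi_k(y)-\pi_k(y')\le\max_l(y_l-y'_l)$. By homogeneity, $h_{O^\sigma}(m)\le H(m)$ whenever $\sigma m_1m_2\le0$. The required inequality therefore holds in these directions.

If $2k=n+1$, then $\pi_k$ is odd, so $O^+=O^-$ and all directions are covered. Replacing every $K_l$ by $-K_l$ and $k$ by $n+1-k$ replaces $O^\sigma$ by $-O^\sigma$. We may thus assume $2k\le n$.

**Step 2: what a failure implies.** Suppose $O^+$ fails. By Step 1, it fails in a direction $m=(\alpha,1)$ with $\alpha>0$.

For any $z,z'$, at least $2(n-k+1)-n\ge2$ indices satisfy both $z_l\le\pi_k(z)$ and $z'_l\le\pi_k(z')$. One of them differs from a fixed index attaining $H(-m)$. For that index $l$,

$$
-\alpha\pi_k(z)-\pi_k(z')\le h_{K_l}(-m)\le h(-m)-H(-m).
$$

Failure therefore implies $h_{O^+}(m)>h(m)+H(-m)$. A maximizer has the form $(A_1,B_2)$, where $A=(z_i,z'_i)\in K_i$ and $B=(z_j,z'_j)\in K_j$. Here $i\ne j$, since otherwise it would belong to $K_i$. Hence, for all $f\in\sum_lK_l$ and $g\in\bigcup_lK_l$,

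$$
\alpha A_1+B_2>\langle(\alpha,1),f-g\rangle. \tag{10}
$$

Reflecting the second coordinate exchanges the roles of $O^+$ and $O^-$. If $O^-$ also fails, there are thus $\beta>0$, $\tilde A\in K_{i'}$ and $\tilde B\in K_{j'}$, with $i'\ne j'$, such that for all the same $f,g$,

$$
\beta\tilde A_1-\tilde B_2>\langle(\beta,-1),f-g\rangle. \tag{11}
$$

**Step 3: the two failures are incompatible.** By the same reflection, we may assume $\tilde B_1\le B_1$. The following choices of $(f,g)$ are allowed because every $K_l$ contains $0$.

| Inequality | $(f,g)$ | Consequence |
|---|---|---|
| (10) | $(B,0)$ | $A_1>B_1$ |
| (11) | $(\tilde A,0)$ | $\tilde A_2>\tilde B_2$ |
| (10) | $(A+B,\tilde B)$ | $\tilde B_2-A_2>\alpha(B_1-\tilde B_1)\ge0$ |
| (11) | $(A,0)$ | $\beta(\tilde A_1-A_1)>\tilde B_2-A_2>0$ |
| (10) | $(\tilde A,0)$ | $B_2-\tilde A_2>\alpha(\tilde A_1-A_1)>0$ |

If $i'\ne i$, then (11) with $(f,g)=(A+\tilde A,B)$ gives

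$$
0>\beta(A_1-B_1)+(\tilde B_2-A_2)+(B_2-\tilde A_2).
$$

If $i'=i$, then $i'\ne j$, and (10) with $(f,g)=(B+\tilde A,\tilde B)$ gives

$$
0>\alpha(B_1-\tilde B_1)+\alpha(\tilde A_1-A_1)+(\tilde A_2-\tilde B_2).
$$

Both right-hand sides are positive by the table, a contradiction. ∎

### B.2 Choosing the flips

Let $I$ be $[0,1]$ or $[-1,1]$, with length $|I|$. Multiply all biases by an additional variable $x_0\in[0,1]$, and let each input range over $I$. Neuron values are then positively homogeneous in $(x_0,x)$.

For flips $\sigma$, put $\bar v=\sigma_v\,v(\sigma\diamond\theta',\cdot)$. These functions obey the recursion of the network $\theta'$, with the activation $\pi$ of each neuron $v$ replaced by $z\mapsto\sigma_v\pi(\sigma_vz)$.

Let $K_v$ be the set of values of $(v(\theta,\cdot),\bar v)$. It is compact, contains $0$, and depends only on the flips at $v$ and its ancestors. We choose the flips in topological order so that

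$$
\omega_{K_v}(m)\le|I|\sum_{q\in\mathcal P^{\to v}}|m_1\Phi_q+m_2\Phi'_q|\qquad\text{for all }m\in\mathbb R^2. \tag{12}
$$

For inputs this is an equality. For any other neuron $v$, define

$$
S_0=[0,1]\cdot(b_v,b'_v),\qquad S_u=\operatorname{diag}(\theta^{u\to v},\theta'^{\,u\to v})K_u\quad(u\to v).
$$

By induction, the widths of these sets add up to at most the right side of (12). Widths are additive under Minkowski sums and monotone under inclusion, so (12) follows in each case below.

- If $v$ is an identity neuron, take $\sigma_v=1$. Then $K_v\subset S_0+\sum_uS_u$.
- If $v$ is a ReLU neuron, take the sign given by Lemma B.1 for $k=1$ and the two sets $S_0+\sum_uS_u$ and $\{0\}$. Then $K_v\subset O^{\sigma_v}$.
- If $v$ is a max-pooling neuron, take the sign given by Lemma B.1 for the sets $S_u$. Then $K_v\subset S_0+O^{\sigma_v}$.

At an output neuron, take $m=(1,-1)$. Since $0\in K_v$, every $(z,z')\in K_v$ satisfies $|z-z'|\le\omega_{K_v}(m)$. Evaluating at $(1,x)/C_x$ and summing (12) over the outputs gives

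$$
\|R_\theta(x)-R_{\sigma\diamond\theta'}(x)\|_1\le|I|\,C_x\,d(\theta,\theta')
$$

whenever all coordinates of $x/C_x$ lie in $I$. The choices $I=[0,1]$ and $I=[-1,1]$ give the two claims of Theorem 5.1, part 2. ∎
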